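# Generic Identification and Minimax Estimation of Additive Dose–Response Curves for Semi-Continuous Exposures When Only Exposure Status Is Unconfounded

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal analyses of a semi-continuous exposure usually require that both exposure status and the dose among the exposed be unconfounded given measured covariates. We study what can be learned without the second requirement. Suppose that status is unconfounded, the dose is bounded, and dose $x$ shifts a continuous outcome by an unknown amount $f(x)$. For almost every joint density of outcome and dose among the exposed, we show that the outcomes of the unexposed determine $f$ among all curves of Hölder order above one, with a global stability bound. "Almost every" refers to an arbitrarily small Gaussian perturbation of any sufficiently regular positive density, and concerns observed variables only.

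If $f$ has smoothness $s\ge3/2$, the density has integer smoothness index $\gamma\ge2$, and the status propensity score is estimated at the root-$n$ rate, a two-stage estimator converges in $L^2$ at rate $n^{-s/(2s+2\gamma)}$ for almost every density. Under a tail condition this rate is minimax. We also drop the shift model. The whole surface of quantile effects is then generically identified if its smoothness exceeds $\gamma+3/2$, and this threshold cannot be lowered. Exceptional densities exist, and under the shift model we give a confidence set that remains valid at them.

## 1 Introduction

### 1.1 Background

A semi-continuous exposure is zero for part of the population and varies continuously in the rest. Two selection processes can confound its effect: who is exposed, and how much exposure they receive. Wang et al. (2025) adjust for each with its own propensity score (PS). They first estimate a linear dose effect among the exposed, and then use it as an offset when estimating the effect of status at a reference dose. An error in the dose PS generally invalidates both estimates. They name protection against this failure as an open problem.

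Doubly robust methods for a continuous treatment (Kennedy et al., 2017) protect against a wrong functional form, but not against an omitted confounder of dose. We ask whether the assumption of an unconfounded dose can be discarded altogether. The same question arises in a two-arm trial in which treated patients choose their own dose (Efron and Feldman, 1991).

In this setting status is a binary instrument for the dose. A comparison of means supplies one equation for an unknown curve, so the usual nonparametric instrumental variable methods need a richer instrument (Newey and Powell, 2003; Chernozhukov and Hansen, 2005). Torgovitsky (2015) and D'Haultfœuille and Février (2015) allow a binary instrument. They require a dose that is strictly monotone in a scalar unobservable in both arms, which a mass at zero excludes.

A comparison of whole distributions supplies many more equations: after the correct effect is subtracted, the outcomes of the exposed should be distributed like those of comparable unexposed individuals. This principle underlies rank-preserving structural models (Robins and Tsiatis, 1991). Dunker et al. (2014) and Centorrino et al. (2025) apply it nonparametrically with discrete instruments, and obtain convergence rates under local conditions on a nonlinear operator. The closest identification result is due to Loh (2019). He proves point identification under a richness condition on the joint density of regressor, error and instrument, and shows that the condition is topologically generic. The qualitative observation that a binary instrument can identify a curve belongs to these authors. To our knowledge, global stability and the optimal rate have not been determined, and the source and nonlinearity conditions behind the existing rates have not been shown to hold typically.

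We obtain three main results. Each assumes unconfounded status and a bounded dose, and holds for almost every observed density in a sense made precise below.

1. Under a shift model, the map from the dose–response curve to the outcome distribution without exposure is stably invertible on every Hölder ball of order $s>1$ (Theorem 1). No instrument other than status, and no model for selection of the dose, is used.
2. With a root-$n$ estimator of the status PS and $s\ge3/2$, the curve is estimable at rate $n^{-s/(2s+2\gamma)}$, where $\gamma$ is the smoothness index of the density. Under a tail condition no estimator does better. Smooth linear models, including one of the form used by Wang et al., are estimable at rate $n^{-1/2}$ (Theorems 2 and 3).
3. Without the shift model, all dose-specific quantile effects on the exposed are identified if the quantile map has smoothness above $\gamma+3/2$. Identification can fail at every smaller order (Theorem 4).

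Section 1.2 describes the motivating study. Section 2 gives the assumptions and defines "almost every". Section 3 presents the estimator and its large sample properties. Section 4 treats exceptional densities and failure of the shift model, and Section 5 discusses limitations. Proofs are in the appendices.

### 1.2 Prenatal Alcohol Exposure and an Omitted Confounder of Dose

Wang et al. study child IQ in a Detroit cohort in which 16.2% of mothers reported abstaining during pregnancy. Their causal diagram has three groups of confounders: $\mathbf X_1$ affects dose, $\mathbf X_2$ affects status, and $\mathbf X_3$ affects both. In one of their simulations, a component of $\mathbf X_1$ is omitted from the dose PS. Coverage of nominal 95% intervals falls to 0.1% for the dose effect and to 79% for the doubly robust estimator of the status effect.

Our assumptions allow all of $\mathbf X_1$ to be unmeasured and to act on dose and outcome in an unknown way. An unrecorded trait that governs how heavily a drinker drinks would be an example. The present article is theoretical and does not reanalyze the cohort.

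## 2 Causal Analysis with a Confounded Dose

### 2.1 Notation, Potential Outcomes, and Causal Estimands

Let $A$ indicate exposure, let $\mathbf Z$ be measured covariates, and let $Y$ be a real outcome. When $A=1$ we also observe a dose $D$, rescaled to lie in $[0,1]$. The potential outcomes are $Y(0)$ without exposure and $Y(1,x)$ at dose $x$. We observe $n$ independent copies of $(\mathbf Z,A,AD,Y)$.

The estimand is the curve
$$
f_*(x)=E\{Y(1,x)-Y(0)\mid A=1,D=x\}.
$$
If $Y(1,x)=Y(0)+f_*(x)$ for every individual, then $f_*(c)$ is the reference-dose effect of Wang et al., and the increments of $f_*$ are their dose effects. Their marginal structural model is the case $f_*(x)=\psi_{12}+\psi_{11}(x-c)$.

For $s>0$, the Hölder norm $\|\cdot\|_{C^s}$ bounds the derivatives up to order $r=\lceil s\rceil-1$ and the Hölder constant, of exponent $s-r$, of those of order $r$. Write $\mathcal C(s,R)=\{f:\|f\|_{C^s[0,1]}\le R\}$.

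### 2.2 Identification Assumptions

**Assumption 1 (Consistency).** $Y=Y(0)$ if $A=0$, and $Y=Y(1,D)$ if $A=1$.

**Assumption 2 (Exchangeability and positivity for status).** $Y(0)\perp A\mid\mathbf Z$. The score $S(\mathbf Z)=P(A=1\mid\mathbf Z)$ is less than one, and $\pi_1=P(A=1)>0$.

**Assumption 3 (Shift model).** Given $A=1$ and $D$, the variables $Y-f_*(D)$ and $Y(0)$ have the same distribution.

Assumption 3 holds whenever $Y=Af_*(D)+g(\mathbf X_1,\mathbf X_2,\mathbf X_3,E)$ is a structural equation, with $g$ arbitrary and $E$ an error term. It is relaxed in Section 4.2. We assume neither exchangeability nor positivity for the dose.

Let $p(y,x)$ be the density of $(Y,D)$ given $A=1$. For a candidate curve $f$, let $Q_f$ be the law of $Y-f(D)$ among the exposed. Its density is
$$
q_f(u)=\int_0^1p\{u+f(x),x\}\,dx. \tag{1}
$$
Put $w=S/(1-S)$. Conditioning on $\mathbf Z$ shows that, for bounded $\varphi$,
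$$
E\{(1-A)w(\mathbf Z)\varphi(Y)\}=E[A\varphi\{Y(0)\}]=\pi_1\int\varphi\,dQ_{f_*}. \tag{2}
$$
Thus $p$ and $Q_{f_*}$ are identified, and the problem is to invert the nonlinear map $f\mapsto Q_f$.

This map depends only on the observed density $p$. Any $p$ is compatible with any curve: draw $(Y',D)$ from $p$, set $Y(0)=Y'-f(D)$ and $Y(1,x)=Y(0)+f(x)$, and assign $A$ by an independent fair coin. Call the resulting law $P_{p,f}$. As $f$ varies with $p$ fixed, the confounding bias $E(Y\mid A=1,D=x)-f(x)$ can have any size, sign and shape.

### 2.3 Model Settings and the Meaning of "Almost Every"

Some densities are not identifying (Section 4.1). Following the idea of prevalence (Hunt et al., 1992), we show that they are removed by an arbitrarily small random perturbation.

Fix an integer $\gamma\ge2$. Let $p^0$ be any positive density on $\mathbb R\times[0,1]$ with $\gamma$ continuous derivatives. On the rectangle $[y-1,y+1]\times[0,1]$, let $L(y)$ be the largest absolute value of its derivatives of orders $0,\dots,\gamma$, and let $\ell(y)$ be its minimum. We assume $\int L(y)\,dy<\infty$.

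Write $e_k(y)=e^{2\pi iky}$, $c_0=1$, and $c_j(x)=\sqrt2\cos(\pi jx)$ for $j\ge1$. Fix a smooth $\chi\ge0$, supported in $[-3/4,3/4]$, with $\sum_{m\in\mathbb Z}\chi(y+m)=1$. With independent standard complex normal variables $\xi_{kj}$, define
$$
g_k(x)=\sum_{j\ge0}\frac{\xi_{kj}\,c_j(x)}{(k+j)^{\gamma+1}},\qquad
G(y,x)=2\chi(y)\operatorname{Re}\sum_{k\ge1}e_{-k}(y)g_k(x).
$$
This is a localized Gaussian field of Matérn type. By Kolmogorov's continuity criterion, it almost surely belongs to $C^{\gamma'}$ for every $\gamma'<\gamma$. For $\varepsilon>0$ set
$$
p=p^0+\varepsilon G. \tag{3}
$$
Since $\int G\,dy=0$, this is a positive density on the event $\{\varepsilon|G|\le p^0/2\}$. The probability of that event tends to one as $\varepsilon\to0$.

A statement holds **for almost every $p$** if, for each choice of $\gamma$, $p^0$ and $\varepsilon$, it holds almost surely on that event. The perturbation only describes the size of the exceptional set. In all sampling statements $p$ is fixed, and the estimator does not use $\gamma$, $p^0$, $\varepsilon$ or $G$.

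## 3 A Framework for Two-Stage Estimation without a Dose Propensity Score

We reverse the order of the stages in Wang et al. Status is handled first, and the result is used to remove the confounding of dose.

### 3.1 Stage I: The Outcome Distribution without Exposure

Fit a model for $S(\mathbf Z)$ and let $\hat w$ be the fitted odds. Write $\mathbb P_n$ for the sample average. By (2),
$$
\mathbb P_n\{(1-A)\hat w(\mathbf Z)e_k(Y)\}
$$
estimates $\pi_1\Phi_k(f_*)$, where $\Phi_k(f)=\int e_k\,dQ_f$.

### 3.2 Stage II: The Dose–Response Curve

Suppose a bound on the size of the effect is known, and choose the unit of $Y$ so that this bound is $1/4$. Let
$$
\mathcal F=\{f\in\mathcal C(s,R):\|f\|_\infty\le1/4\}.
$$
The estimating functions are
$$
U_k(f)=\mathbb P_n\big[Ae_k\{Y-f(D)\}-(1-A)\hat w(\mathbf Z)e_k(Y)\big],\qquad k\ge1.
$$
For a sequence $v$, put $\|v\|_{(N)}=N^{-1}\sum_{k=N}^{2N-1}|v_k|$. Define
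$$
M_n(f)=\max_{N}\|U(f)\|_{(N)},\qquad
\hat f\in\arg\min_{f\in\mathcal F}M_n(f),\qquad
\mathcal I_n(t)=\{f\in\mathcal F:\sqrt n\,M_n(f)\le t\},
$$
where $N$ runs over the powers of two not exceeding $\sqrt n$. A minimizer exists because $\mathcal F$ is compact in the uniform norm.

### 3.3 Estimation and Statistical Inference

Let $\langle t\rangle$ be the distance from $t$ to the nearest integer, and let
$$
\delta_N(h)=\big\|\min\{1,N\langle h\rangle\}\big\|_{L^2[0,1]}.
$$
For $f,g\in\mathcal F$ we have $\langle f-g\rangle=|f-g|$.

**Theorem 1.** *Let $s>1$ and $R>0$. For almost every $p$ there are positive constants $c,C,N_0$ such that*
$$
\|\Phi(f)-\Phi(g)\|_{(N)}\ge cN^{-\gamma-1}\big\{\delta_N(f-g)-CN^{1-s}\big\} \tag{4}
$$
*for all $N\ge N_0$ and all $f,g\in\mathcal C(s,R)$. Consequently, for almost every $p$, the map $f\mapsto Q_f$ is one-to-one on $\bigcup_{s>1}C^s[0,1]$. Under Assumptions 1–3, $f_*$ is then identified within this class.*

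A count explains the condition $s>1$. The frequencies between $N$ and $2N$ give $N$ equations, each sensitive to shifts of order $1/N$. At that precision a curve in $\mathcal C(s,R)$ has only about $N^{1/s}$ degrees of freedom.

For sampling results we use the regularity conditions
$$
\pi_1\ge K^{-1},\quad w\le K,\quad \sup_{y,x}\sum_{m\in\mathbb Z}p(y+m,x)\le K,\quad
\mathbb P_n\{(1-A)|\hat w-w|\}=O_P(n^{-1/2}). \tag{5}
$$
Every density of the form (3) satisfies the third condition for some $K$. The last holds when status is randomized with known probabilities. It also holds for a correctly specified logistic PS with bounded covariates and nonsingular information.

**Theorem 2.** *Suppose that Assumptions 1–3 and (5) hold, and that $f_*\in\mathcal F$ with $s\ge3/2$.*

*(a) For every $p$ satisfying (5), $\sqrt n\,M_n(f_*)=O_P(1)$. Hence for each $\alpha>0$ there is a constant $t$ for which $\mathcal I_n(t)$ has asymptotic coverage at least $1-\alpha$.*

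*(b) For almost every $p$,*
$$
\|\hat f-f_*\|_2=O_P\big(n^{-s/(2s+2\gamma)}\big),
$$
*and the $L^2$ diameter of $\mathcal I_n(t)$ satisfies the same bound for each fixed $t$.*

*(c) Replace $\mathcal F$ by $\{f\in V:\|f\|_\infty\le1/4\}$, where $V$ is a finite-dimensional space of twice continuously differentiable functions containing $f_*$. Then, for almost every $p$, $\|\hat f-f_*\|_\infty=O_P(n^{-1/2})$.*

*These statements are uniform over families of laws on which (5) holds uniformly, with $p$ held fixed in (b) and (c).*

On a Hölder ball, $\|h\|_\infty\le C\|h\|_2^{2s/(2s+1)}$. Part (b) therefore gives a polynomial rate for the effects at all reference doses simultaneously. Part (c), with $V$ the linear functions, gives root-$n$ estimators of both $\psi_{11}$ and $\psi_{12}$.

**Theorem 3.** *Let $s>1$, and suppose also that $\int L(y)^2/\ell(y)\,dy<\infty$. For $p=p^0$, and for almost every $p$, there is $c>0$ such that*
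$$
\liminf_{n\to\infty}\ \inf_{\tilde f}\ \sup_{f\in\mathcal F}\
P_{p,f}\Big\{\|\tilde f-f\|_2\ge c\,n^{-s/(2s+2\gamma)}\Big\}\ge\frac1{16}.
$$
*The infimum is over all estimators, including those that know $p$.*

The tail condition holds, for example, when $p^0$ has a smooth positive dose density, a smooth regression function, and normal or logistic errors of constant variance. Under this condition, Theorems 2 and 3 give the minimax rate for $s\ge3/2$ with no logarithmic gap. The estimator attains it without knowing $\gamma$. As in deconvolution, a smoother density makes the inversion harder.

## 4 Implications of Exceptional Densities and Effect Heterogeneity

### 4.1 Exceptional and Infinitely Smooth Densities

The words "almost every" cannot be removed from Theorem 1. Suppose that among the exposed $Y=\mu(D)+E$, with $\mu$ smooth and $E$ independent of $D$. Then $Q_f=Q_g$ exactly when $(\mu-f)(D)$ and $(\mu-g)(D)$ have the same law. Indeed, the characteristic function of $E$ can be cancelled near zero, and bounded variables have analytic characteristic functions.

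If $D$ is uniform, reflecting the bias $\mu-f$ about $x=1/2$ thus gives a second solution, unless the bias is symmetric. Requiring the bias to be increasing restores uniqueness. The problem then becomes unlinked monotone regression (Rigollet and Weed, 2019; Balabdaoui et al., 2021). Caetano et al. (2025) use a related deconvolution argument at a bunching point.

The constants in Theorem 2(b) must therefore depend on $p$. An analyst need not decide whether $p$ is exceptional in order to use $\mathcal I_n(t)$, since its coverage holds in either case.

Identification under the shift model does not require a density of finite smoothness. Let $\mathcal S$ be the infinitely differentiable densities whose derivatives decay faster than every power of $|y|$, with the Schwartz topology. The following is an analogue, for the observed density, of Loh's genericity result.

**Corollary 1.** *For a dense $G_\delta$ set of $p\in\mathcal S$, the map $f\mapsto Q_f$ is one-to-one on $\bigcup_{s>1}C^s[0,1]$.*

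### 4.2 Misspecification of the Shift Model

We now drop Assumption 3. Among individuals who took dose $x$, let $H_*(\cdot,x)$ map each quantile of $Y$ to the same quantile of $Y(0)$. The shift model is the case $H_*(y,x)=y-f_*(x)$. In general, $y-H_*(y,x)$ is a quantile effect that varies with both dose and outcome level. By the first equality in (2), the law of $H_*(Y,D)$ among the exposed is identified.

Let $\mathcal H_s$ consist of the maps $H$ on $\mathbb R\times[0,1]$ that are $C^s$ on compact rectangles, have $\partial_yH>0$, and map $\mathbb R$ onto $\mathbb R$ for each $x$. To cover all outcome levels, we spread the perturbation over the line:
$$
p(y,x)=p^0(y,x)+\sum_{m\in\mathbb Z}\varepsilon_mG^{(m)}(y-m/2,x). \tag{6}
$$
The $G^{(m)}$ are independent copies of $G$, and every $\varepsilon_m$ is positive. We work on the event that the absolute values of the terms of the series sum to at most $p^0/2$. Its probability is close to one when the $\varepsilon_m$ are small enough.

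**Theorem 4.** *The following hold almost surely on this event.*

*(a) If $s>\gamma+3/2$, distinct maps in $\mathcal H_s$ give distinct laws of $H(Y,D)$ under $p$. Hence, under Assumptions 1 and 2 and the restriction $H_*\in\mathcal H_s$, the conditional distribution of $Y(0)$ given $A=1$ and $D$ is identified.*

*(b) If $p^0$ is infinitely differentiable and $1<s<\gamma+3/2$, two distinct maps in $\mathcal H_s$ give the same law.*

A single binary comparison can thus determine an effect surface in two variables, provided the surface is sufficiently smoother than the density. Under the shift model no such gap is needed.

## 5 Discussion

The unexposed members of a sample carry information about the confounding of dose among the exposed. If status is unconfounded and exposure acts as a shift, that information is generically enough to recover a smooth dose–response curve at a polynomial rate. In this setting a failure of the dose PS need not be passed on to the status effect, because neither effect requires that score.

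The method has costs. It uses the whole outcome distribution, so Assumption 3 is stronger than a model for means, and discrete outcomes are not covered. Confounders of status must still be measured. The rate is slow for very smooth densities, and the constants can be large near an exceptional density. A cohort of a few hundred children is unlikely to support more than a low-dimensional curve. The criterion $M_n$ is not convex, and we have not studied its computation or the practical calibration of $t$.

Several questions remain open. These include identification for $s\le1$, the optimal rate for $1<s<3/2$, and the optimal rate at a single dose. Theorem 4 concerns identification only, and does not settle the case $s=\gamma+3/2$.

## Appendix A: Proof of Identification and Stability

Constants $c,C>0$ may change from line to line. They do not depend on $n$, $N$ or the curves being compared. The proof sets metric entropy against small-ball probabilities, as in Hunt and Kaloshin (1999), and uses the small-ball method of Mendelson (2015).

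### A.1 Preliminaries

We use two standard facts.

**(F1)** For $\rho\le1$, a bounded subset of $C^s$ on a $q$-dimensional rectangle can be partitioned into at most $\exp(C\rho^{-q/s})$ cells of uniform diameter at most $\rho$ (van der Vaart and Wellner, 1996, Theorem 2.7.1).

**(F2)** Let $W_1,\dots,W_N$ be independent separable real processes on a common index set. Let $\phi(v)=\min(|v|,t)$ and $\Omega=\sup\sum_k\{E\phi(W_k)-\phi(W_k)\}$. With independent random signs $\epsilon_k$,
$$
E\Omega\le2E\sup\sum_k\epsilon_kW_k,\qquad P(\Omega\ge E\Omega+u)\le e^{-2u^2/(Nt^2)}.
$$
These follow from symmetrization, contraction and the bounded differences inequality (Boucheron et al., 2013, Chapters 6 and 11).

Jensen's inequality gives, for $\lambda_\nu>0$,
$$
\sum_\nu\lambda_\nu^{-2\gamma-2}|a_\nu|^2\ge\Big(\sum_\nu|a_\nu|^2\Big)
\left(\frac{\sum_\nu\lambda_\nu^2|a_\nu|^2}{\sum_\nu|a_\nu|^2}\right)^{-\gamma-1}. \tag{A.1}
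$$

Let $p_k(x)=\int e_k(y)p(y,x)\,dy$. Since $\int\chi e_m=1\{m=0\}$,
$$
p_k=p^0_k+\varepsilon g_k,\qquad \Phi_k(f)=\int_0^1p_k(x)e_{-k}\{f(x)\}\,dx.
$$
These formulas make sense whether or not (3) is positive, so we work under the unconditional law of $G$. The functions $p_k$, $k\ge1$, are then independent.

Because $\int L<\infty$, the periodization of $p^0$ in $y$ has $\gamma$ bounded derivatives. Parseval's identity and the definition of $g_k$ give
$$
\sum_{k=N}^{2N-1}E\|p_k\|_2^2\le CN^{-2\gamma}. \tag{A.2}
$$
By the strong law, almost surely
$$
\sup_{r\ge1}\ r^{-2}\sum_{k+j\le r}|\xi_{kj}|^2<\infty. \tag{A.3}
$$
Summing over dyadic ranges of $k+j$ shows that (A.2) also holds almost surely without the expectation, with a constant depending on $p$.

### A.2 A Fixed Pair of Curves

Put $W_k(f,g)=\operatorname{Re}\{\Phi_k(f)-\Phi_k(g)\}$.

**Lemma A.1.** *There are $c_1,c_2>0$ with the following property for all large $N$. If $f,g\in\mathcal C(s,R)$ and $\delta=\delta_N(f-g)\ge N^{1-s}$, then at least $c_2N$ integers $k\in[N,2N)$ satisfy*
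$$
P\{|W_k(f,g)|\ge c_1N^{-\gamma-1}\delta\}\ge1/2.
$$

*Proof.* Let $h=f-g$ and $u_k=e_{-k}(f)-e_{-k}(g)$, so that $|u_k|=2|\sin(\pi kh)|$. For all real $v$ and large $N$,
$$
\frac1N\sum_{k=N}^{2N-1}\sin^2(\pi kv)\ge c\min\{1,N\langle v\rangle\}^2.
$$
If $N\langle v\rangle\le1/4$, this follows by comparing the sine with its argument. Otherwise the left side is at least $\frac12-\frac12|\sin(\pi Nv)/\{N\sin(\pi v)\}|$, which is bounded away from zero.

Thus the average of $\|u_k\|_2^2$ is at least $c\delta^2$, while each $\|u_k\|_2\le4\pi\delta$. It follows that at least $c_2N$ indices satisfy
$$
\|u_k\|_2\ge c\delta. \tag{A.4}
$$

Next we show that
$$
\|h'\|_2\le C(\delta+N^{1-s}). \tag{A.5}
$$
Divide $[0,1]$ into intervals $I$ of length $1/N$. If $\langle h\rangle\ge1/N$ throughout $I$, then
$$
\int_Ih'^2\le C|I|=C\int_I\min(1,N\langle h\rangle)^2.
$$
Otherwise, since $h$ is Lipschitz, there is an integer $m$ with $|h-m|\le C/N\le1/2$ on $I$. In that case $N|h-m|\le C\min(1,N\langle h\rangle)$ on $I$. A Taylor polynomial $T$ approximates $h-m$ on $I$ within $CN^{-s}$, and $T'$ approximates $h'$ within $CN^{1-s}$. Polynomials of fixed degree satisfy $\int_IT'^2\le CN^2\int_IT^2$. Hence
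$$
\int_Ih'^2\le CN^2\int_I(h-m)^2+CN^{2-2s}|I|.
$$
Summing over the intervals proves (A.5).

Now $u_k'=-2\pi ik\{f'u_k+h'e_{-k}(g)\}$. For the indices in (A.4), inequality (A.5) and the assumption $\delta\ge N^{1-s}$ give $\|u_k'\|_2\le CN\|u_k\|_2$. Let $u_{kj}=\int u_kc_j$. Integration by parts and Bessel's inequality yield
$$
\sum_j(k+j)^2|u_{kj}|^2\le CN^2\|u_k\|_2^2.
$$
The variable $W_k$ is normal, and by (A.1),
$$
\operatorname{var}W_k=\frac{\varepsilon^2}2\sum_j(k+j)^{-2\gamma-2}|u_{kj}|^2\ge cN^{-2\gamma-2}\delta^2.
$$
Whatever its mean, a normal variable exceeds half its standard deviation in absolute value with probability at least $1/2$. ∎

### A.3 Proof of Theorem 1

Let $\rho=\Lambda N^{-s}$, where $\Lambda\ge1$ is chosen below. By (F1), partition $\mathcal C(s,R)$ into at most $\exp(C\Lambda^{-1/s}N)$ cells of diameter at most $\rho$, and fix a representative of each. Call a pair of cells *separated* if their representatives $f_0,g_0$ satisfy
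$$
\delta_0:=\delta_N(f_0-g_0)\ge\Lambda'N\rho,
$$
where $\Lambda'\ge4$ is also chosen below.

The functional $\delta_N$ is subadditive and $\delta_N(h)\le N\|h\|_\infty$. So any $f,g$ in a separated pair of cells satisfy $\delta_0/2\le\delta_N(f-g)\le3\delta_0/2$. Curves in a pair that is not separated satisfy $\delta_N(f-g)\le(\Lambda'+2)\Lambda N^{1-s}$. For the latter, (4) holds trivially once $C\ge(\Lambda'+2)\Lambda$.

Fix a separated pair. Put $t=c_1N^{-\gamma-1}\delta_0/2$ and
$$
\Sigma(f,g)=\sum_{k=N}^{2N-1}\min\{|W_k(f,g)|,t\}.
$$
Lemma A.1 gives $E\Sigma(f,g)\ge c_2Nt/2$ throughout the pair of cells. Let $\Omega=\sup(E\Sigma-\Sigma)$ over these cells.

For every $f$ in the cell of $f_0$, the fundamental theorem of calculus gives
$$
\Big|\sum_k\epsilon_k\{\Phi_k(f)-\Phi_k(f_0)\}\Big|
\le\int_0^1\!\int_{-\rho}^{\rho}\Big|\sum_k\epsilon_k\,2\pi k\,p_k(x)\,e_{-k}\{f_0(x)+v\}\Big|\,dv\,dx.
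$$
The right side does not depend on $f$. By the Cauchy–Schwarz inequality and (A.2), its expectation is at most $C\rho N^{1-\gamma}$. The same holds for $g$, and $\sum_k\epsilon_kW_k(f_0,g_0)$ has mean zero. Therefore (F2) gives
$$
E\Omega\le C\rho N^{1-\gamma}.
$$

On the other hand, $Nt\ge c_1\Lambda'\rho N^{1-\gamma}/2$. Choose $\Lambda'$ so large that $E\Omega\le c_2Nt/8$. The second part of (F2) then gives
$$
P(\Omega>c_2Nt/4)\le\exp(-c_2^2N/32).
$$
The constant $c_2$ does not depend on $\Lambda$. Choose $\Lambda$ so large that the number of pairs of cells is at most $\exp(c_2^2N/64)$. By the Borel–Cantelli lemma, almost surely for all large $N$ and all $f,g$ in separated cells,
$$
\|\Phi(f)-\Phi(g)\|_{(N)}\ge\Sigma(f,g)/N\ge c_2t/4\ge cN^{-\gamma-1}\delta_N(f-g).
$$
This proves (4).

Almost surely (4) holds for all the balls $\mathcal C(1+1/r,r)$, $r\in\mathbb N$, which together cover $\bigcup_{s>1}C^s$. If $Q_f=Q_g$, then (4) forces $\delta_N(f-g)\to0$. But $\delta_N(f-g)^2$ increases to the measure of $\{x:f(x)-g(x)\notin\mathbb Z\}$. So the continuous function $f-g$ is an integer constant. A nonzero translation changes a probability law, and hence $f=g$. ∎

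### A.4 Proof of Corollary 1

Let $\mathcal O_r$ be the set of densities for which $Q_f\ne Q_g$ whenever $f,g\in\mathcal C(1+1/r,r)$ and $\|f-g\|_\infty\ge1/r$. This set of pairs is compact. The quantity $\|q_f-q_g\|_1$ is continuous in $(f,g)$ and 2-Lipschitz in $p\in L^1$. Thus $\mathcal O_r$ is open in the $L^1$ topology, and $\mathcal O_r\cap\mathcal S$ is open in $\mathcal S$.

Positive densities are dense in $\mathcal S$. Take a positive $p^0\in\mathcal S$ and a basic neighborhood of it. Choose $\gamma$ so that the neighborhood involves only derivatives of order at most $\gamma-2$. The series for these derivatives of $G$ converge absolutely and uniformly, since $\sum(k+j)^{-3}|\xi_{kj}|<\infty$ almost surely.

For small $\varepsilon$ there is therefore a realization of (3) that lies in $\mathcal O_r$ and all of whose partial sums are densities in the neighborhood. These partial sums converge in $L^1$, so eventually they lie in $\mathcal O_r$. Hence $\mathcal O_r\cap\mathcal S$ is dense, and Baire's theorem completes the proof. ∎

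## Appendix B: Results on Large Sample Properties

### B.1 Uniform Control of the Estimating Functions

We use the following fact. Let a class of functions have second moments at most a fixed constant and uniform norms at most $B$. Let $J$ be its $L^2(P)$ bracketing integral, and let $T$ be the supremum of $|\sqrt n(\mathbb P_n-P)|$ over the class. Then
$$
ET\le CJ(1+JB/\sqrt n),\qquad \operatorname{var}T\le C(1+B\,ET/\sqrt n) \tag{B.1}
$$
(van der Vaart and Wellner, 1996, Lemma 3.4.2; Boucheron et al., 2013, Chapter 11).

**Lemma B.1.** *Under the conditions of Theorem 2,*
$$
\Xi_n:=\sqrt n\,\max_N\,\sup_{f\in\mathcal F}\big\|U(f)-\pi_1\{\Phi(f)-\Phi(f_*)\}\big\|_{(N)}=O_P(1).
$$

*Proof.* Replacing $\hat w$ by $w$ changes every $U_k(f)$ by at most $\mathbb P_n\{(1-A)|\hat w-w|\}$. So we may use $w$, and then (2) gives $EU(f)=\pi_1\{\Phi(f)-\Phi(f_*)\}$.

Let $\mathcal T_N$ consist of the functions $\varphi=\operatorname{Re}\sum_{k=N}^{2N-1}a_ke_k$ with $\sum|a_k|^2\le1$. Let $T_N$ be the supremum in (B.1) for the class
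$$
A\varphi\{Y-f(D)\}-(1-A)w(\mathbf Z)\varphi(Y),\qquad\varphi\in\mathcal T_N,\ f\in\mathcal F.
$$
The Cauchy–Schwarz inequality gives $\Xi_n\le\max_NT_N/\sqrt N$.

By (5), every function $\phi$ of period one satisfies
$$
E[A\phi\{Y-f(D)\}^2]\le K\int_0^1\phi^2. \tag{B.2}
$$
Together with (2) and $w\le K$, this shows that the class has bounded second moments. Its uniform norms are at most $C\sqrt N$.

To bound the entropy, evaluate $\varphi\in\mathcal T_N$ at $16N$ equally spaced points of a period. The sum of the squared values is at most $16N$. By a volume comparison, rounding the values to multiples of $\eta\le1$ gives at most $(C/\eta)^{16N}$ patterns. Bernstein's inequality $\|\varphi'\|_\infty\le4\pi N\|\varphi\|_\infty$, applied to differences, shows that two functions with the same pattern differ by at most $2\eta$ everywhere.

If $\|f-f_0\|_\infty\le\eta/N$, then
$$
|\varphi\{y-f(x)\}-\varphi\{y-f_0(x)\}|\le\int_{-\eta/N}^{\eta/N}|\varphi'\{y-f_0(x)-v\}|\,dv.
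$$
By (B.2), the right side, multiplied by $A$, has $L^2(P)$ norm at most $C\eta$. Using (F1), the log number of brackets of size $C\eta$ is therefore at most
$$
16N\log(C/\eta)+C(N/\eta)^{1/s}\le CN/\eta.
$$
So $J\le C\sqrt N$. For $N\le\sqrt n$, (B.1) gives $ET_N\le C\sqrt N$ and $\operatorname{var}T_N\le C$. Since $N$ runs over powers of two,
$$
E\max_N T_N^2/N\le C+C\sum_NN^{-1}\le C.\qquad∎
$$

### B.2 Proof of Theorem 2

Part (a) follows from $\sqrt nM_n(f_*)\le\Xi_n$. This inequality also shows that $\hat f\in\mathcal I_n(\Xi_n)$. Every $f\in\mathcal I_n(t)$ satisfies
$$
\|\Phi(f)-\Phi(f_*)\|_{(N)}\le K(t+\Xi_n)n^{-1/2} \tag{B.3}
$$
for all dyadic $N\le\sqrt n$.

For (b), take a dyadic $N\asymp n^{1/(2s+2\gamma)}$. Write $h=f-f_*$ and $\delta=\delta_N(h)$. Combining (4) and (B.3) gives
$$
\delta\le C(1+t+\Xi_n)N^{1-s}.
$$
If $\|h\|_\infty\ge2/N$, the Lipschitz bound on $h$ shows that $|h|\ge1/N$ on an interval of length at least $c\|h\|_\infty$. Hence in all cases $\|h\|_\infty\le\max(2/N,C\delta^2)$. Since $|h|\le\max(1/N,\|h\|_\infty)\min(1,N|h|)$,
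$$
\|h\|_2\le C(\delta/N+\delta^3)\le C(1+t+\Xi_n)^3N^{-s}.
$$
The last step uses $3(s-1)\ge s$. Lemma B.1 now proves (b).

For (c), apply Theorem 1 with $s=2$ to a ball containing $\{f\in V:\|f\|_\infty\le1\}$. Let $f,h\in V$ with $\|f\|_\infty\le1/4$ and $\|h\|_\infty=1$, so that $\|h\|_2\ge c$. Put $v_N=N^{-7/4}$. For $v_N\le v\le1/2$ we have $\delta_N(vh)\ge cN^{-3/4}$. So, for large $N$, (4) gives
$$
\|\Phi(f+vh)-\Phi(f)\|_{(N)}\ge cN^{-\gamma}v_N. \tag{B.4}
$$

Let $\dot\Phi$ be the derivative of $\Phi(f+vh)$ at $v=0$. Taylor's formula and the almost sure form of (A.2) give
$$
\|\Phi(f+vh)-\Phi(f)-v\dot\Phi\|_{(N)}\le Cv^2N^{3/2-\gamma}.
$$
For $v\le v_N$, the right side is at most $CN^{-1/4}\cdot vN^{-\gamma}$. Taking $v=v_N$ in (B.4) shows that $\|\dot\Phi\|_{(N)}\ge cN^{-\gamma}$ for large $N$. It follows that $\|\Phi(f+vh)-\Phi(f)\|_{(N)}\ge cN^{-\gamma}v$ for all $0\le v\le v_N$.

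Fix one sufficiently large dyadic $N$. The two ranges of $v$ together give $\|\Phi(f)-\Phi(g)\|_{(N)}\ge c_N\|f-g\|_\infty$ on the whole model, with $c_N>0$. Now apply (B.3). ∎

### B.3 Proof of Theorem 3

We use Assouad's method, with perturbations designed to cancel the nonlinear terms in (1). Let
$$
J=\lceil n^{1/(2s+2\gamma)}\rceil,\qquad\tau=2^{-\gamma}/J,\qquad a=a_0J^{-s}.
$$
Fix a nonzero smooth function $b$, supported in $(0,1)$, with $0\le b\le1$. For $0\le m<J$, put $b_m(x)=b\{(x-m/J)/\tau\}$ and $I_m=[m/J,m/J+\tau]$. Let $\sigma_i$ be the Prouhet–Thue–Morse signs, that is, $-1$ raised to the binary digit sum of $i$. Define
$$
\zeta_m(x)=\sum_{i=0}^{2^\gamma-1}\sigma_ib_m(x-i\tau),\qquad
f_\omega=a\sum_{m=0}^{J-1}\omega_m\zeta_m,\qquad\omega\in\{-1,1\}^J.
$$
All the bumps have disjoint supports, so $f_\omega\in\mathcal F$ when $a_0$ is small.

The operator $\nabla_\tau\phi(x)=\sum_i\sigma_i\phi(x+i\tau)$ is a product of $\gamma$ first differences, with steps $\tau,2\tau,\dots,2^{\gamma-1}\tau$. By (1), changing $\omega_m$ from $-1$ to $1$ changes $q_{f_\omega}(u)$ by exactly
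$$
R_m(u)=\int_{I_m}\int_{-ab_m(x)}^{ab_m(x)}\nabla_\tau\partial_yp(u+v,x)\,dv\,dx, \tag{B.5}
$$
whatever the other signs.

For the fixed part of $p$, we have $|\nabla_\tau\partial_yp^0(u+v,x)|\le C\tau^{\gamma-1}L(u)$. For the random part, extend $G$ in $x$ by its cosine series, with period two. Parseval's identity and (A.3) give
$$
\|\nabla_\tau\partial_yG\|_2^2
\le C\sum_{k,j}(k+j)^{-2\gamma}\min(1,j\tau)^{2\gamma}|\xi_{kj}|^2
\le C\sum_{r\text{ dyadic}}r^{2-2\gamma}\min(1,r\tau)^{2\gamma}
\le C\tau^{2\gamma-2}.
$$
The field $G$ has bounded support in $y$, and $\ell$ is bounded below on bounded sets. The Cauchy–Schwarz inequality in (B.5) therefore yields
$$
\sum_m\int\frac{R_m(u)^2}{\ell(u)}\,du\le Ca^2\tau^{2\gamma-1}.
$$
So at least half of the indices satisfy $\int R_m^2/\ell\le Ca^2J^{-2\gamma}\le Ca_0^2/n$.

Under $P_{p,f_\omega}$, only the law of the unexposed outcomes depends on $\omega$, and $q_{f_\omega}\ge\ell/2$. Changing one of these signs thus gives a chi-squared divergence of at most $Ca_0^2/n$ per observation. For small $a_0$, the total variation distance between the two $n$-sample laws is at most $1/2$.

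Give $\omega$ the uniform prior, and estimate $\omega_m$ by the sign of $\int\tilde f\zeta_m$. Each of these signs is wrong with probability at least $1/4$, so the expected number of errors is at least $J/8$. The number of errors is at most $J$, so it is at least $J/16$ with probability at least $1/16$. Each error contributes at least $a^2\|\zeta_m\|_2^2=ca^2/J$ to $\|\tilde f-f_\omega\|_2^2$. Since $a\asymp n^{-s/(2s+2\gamma)}$, the theorem follows. ∎

## Appendix C: Proof of the Threshold for Heterogeneous Effects

### C.1 Proof of Theorem 4(a)

*Reduction to countably many classes.* Suppose that $H,\tilde H\in\mathcal H_s$ differ. By continuity they differ at a point $(y_0,x_0)$ with $0<x_0<1$ and $|y_0-m/2|<1/4$ for some $m$. We treat $m=0$; the other cases follow by translation.

By continuity and strict monotonicity, we can choose a rectangle $B=[y_1,y_2]\times[x_1,x_2]$ inside $(-1/4,1/4)\times(0,1)$ and a compact interval $I$, both nondegenerate and with rational endpoints, and an integer $R\ge1$, such that:

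- $H(y_1,x)<\min I$ and $H(y_2,x)>\max I$ for $x\in[x_1,x_2]$, while $\tilde H$ takes no value in $I$ on $B$;
- for every $x$, both maps are below $\min I$ at $y=-R$ and above $\max I$ at $y=R$;
- on $[-R,R]\times[0,1]$, both maps have $C^s$ norm at most $R$ and $y$-derivative at least $1/R$.

Let $\mathcal K$ be the class of all pairs with these properties for given $B$, $I$ and $R$. There are countably many such classes. It suffices to show that, almost surely, no pair in a fixed $\mathcal K$ gives equal laws.

*Test functions.* Fix a nonzero smooth $\psi$, supported in $(0,1)$, that is orthogonal to all polynomials of degree at most $s+\gamma$. Consider the functions $\psi_\nu(u)=\psi(Nu-\nu)$, $\nu\in\mathbb Z$, that are supported in $I$. For large $N$ there are $N_1\ge cN$ of them. Put
$$
W_\nu(H,\tilde H)=\iint\{\psi_\nu(H)-\psi_\nu(\tilde H)\}\,p\,dy\,dx,\qquad \sigma_N=N^{-\gamma-3/2}.
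$$
Equality of the two laws implies that every $W_\nu$ is zero.

*A fixed pair.* Let $\vartheta=\sum a_\nu\psi_\nu$ with real coefficients and $\sum a_\nu^2=1$. The $L^2$ norms of $\vartheta$, of $\vartheta'$, and of the compactly supported primitive of $\vartheta$ have orders $N^{-1/2}$, $N^{1/2}$ and $N^{-3/2}$.

Let $\Theta$ be the periodization in $y$ of $\chi\{\vartheta(H)-\vartheta(\tilde H)\}$. It equals $\vartheta(H)$ on $B$. Changing variables gives, over one period,
$$
\|\Theta\|_2^2\ge c/N,\qquad\|\partial_y\Theta\|_2^2+\|\partial_x\Theta\|_2^2\le CN.
$$
One integration by parts shows that the mean of $\Theta$ over $y$ is $O(N^{-3/2})$, uniformly in $x$. Hence the coefficients $\Theta_{kj}=\iint\Theta\,e_{-k}c_j$, for $k\ge1$ and $j\ge0$, satisfy
$$
\sum|\Theta_{kj}|^2\ge c/N,\qquad\sum(k+j)^2|\Theta_{kj}|^2\le CN.
$$

Condition on all copies of $G$ other than $G^{(0)}$. By (A.1),
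$$
\operatorname{var}\Big(\sum_\nu a_\nu W_\nu\Big)=2\varepsilon_0^2\sum_{k\ge1,\,j\ge0}(k+j)^{-2\gamma-2}|\Theta_{kj}|^2\ge c\sigma_N^2.
$$
The normal vector $(W_\nu)$ therefore has density at most $(C/\sigma_N)^{N_1}$. For any $\eta>0$,
$$
P\Big(\max_\nu|W_\nu|\le\sigma_NN^{-\eta}\Big)\le(CN^{-\eta})^{N_1}. \tag{C.1}
$$

*All pairs.* Let $\phi(\cdot,x)$ be the inverse of $H(\cdot,x)$. The inverses of the maps in $\mathcal K$ are bounded in $C^s(I\times[0,1])$. By (F1), there is a deterministic set of at most $e^{CN}$ pairs in $\mathcal K$ whose inverses approximate those of every pair uniformly within $\rho=N^{-s/2}$.

Let $H_0$, with inverse $\phi_0$, approximate $H$ in this sense. The distribution functions of $H(Y,D)$ and $H_0(Y,D)$ differ at $u\in I$ by
$$
\int_0^1\Delta(u,x)\Gamma(u,x)\,dx,\qquad
\Delta=\phi-\phi_0,\qquad \Gamma=\int_0^1p(\phi_0+v\Delta,x)\,dv.
$$
Here $|\Delta|\le\rho$ and $\Delta$ is bounded in $C^s$. The function $\Gamma$ is bounded in $C^{\gamma-1/4}$, uniformly over $\mathcal K$, by an almost surely finite constant.

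On the support of $\psi_\nu$, replace $\Delta$ and $\Gamma$ by their Taylor polynomials in $u$. The product of these polynomials is annihilated by $\psi_\nu'$, and $\|\psi_\nu'\|_1\le C$. Integration by parts thus gives
$$
\Big|\iint\{\psi_\nu(H)-\psi_\nu(H_0)\}\,p\Big|\le C\big(N^{-s}+\rho N^{-\gamma+1/4}\big).
$$
Since $s>\gamma+3/2\ge7/2$, the right side is $O(\sigma_NN^{-2\eta})$ for some deterministic $\eta>0$. The same argument applies to $\tilde H$.

If some pair in $\mathcal K$ gave equal laws, then for every large $N$ an approximating pair would satisfy the event in (C.1). For a given $N$, this has probability at most $e^{CN}(CN^{-\eta})^{N_1}$, which tends to zero. ∎

### C.2 Proof of Theorem 4(b)

For $r=0,1$, let $F_r$ be the distribution function of $Y-rD$ under $p$. Its density is positive. Locally, that density is a smooth function plus finitely many multiples of translates of series of the form
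$$
2\operatorname{Re}\sum_{k\ge1}e_{-k}(u)V_k(u),\qquad
V_k(u)=\int_0^1\chi(u+rx)e_{-k}(rx)g_k(x)\,dx.
$$
The $V_k$ are independent centered Gaussian processes, and their derivatives of each fixed order have variance $O(k^{-2\gamma-2})$. An increment of length $v\le1$ of the $\gamma$-th derivative of the series therefore has variance at most
$$
C\sum_kk^{-2}\min(1,k^2v^2)\le Cv.
$$
By Kolmogorov's criterion, the density is locally $C^{\gamma+\beta}$ for every $\beta<1/2$. So $F_0$ and $F_1$ are locally $C^s$ for every $s<\gamma+3/2$.

The maps
$$
H(y,x)=y,\qquad\tilde H(y,x)=F_0^{-1}\{F_1(y-x)\}
$$
are then distinct members of $\mathcal H_s$. Both $H(Y,D)$ and $\tilde H(Y,D)$ have distribution function $F_0$. ∎
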